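# Sharp Bounds on the Valence Quark Condensate from the Sea Quark Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the valence sector of QCD is fixed by the ordinary partition function of the sea quarks, without any assumption on ghost quarks. We take a positive gauge measure and $N_f\ge2$ sea quarks of common mass $m$. In the ergodic domain the only other input is the Gasser-Leutwyler-Smilga partition function. We prove that almost every microscopic spectrum has an asymptotic level density equal to a fraction $\tau\le1$ of the Banks-Casher value. At fixed topological charge we bound the distribution of $\tau$. The bound is optimal for even $N_f$, and for every $N_f\ge 2$ in the chiral limit. In that limit, at zero charge, the possible plateau values of the valence condensate fill exactly the interval from $\Sigma_0\,a/(a+1)$ to $\Sigma_0$, with $a=\lfloor N_f^2/2\rfloor$. The lower end is $2\Sigma_0/3$ for two flavors and $4\Sigma_0/5$ for three. It is attained by randomly dilated lattices of Bessel zeros with vacancies. If $\mu=mV\Sigma_0\to\infty$ after the microscopic limit, the valence and sea condensates agree at complex valence masses of order $m$ that approach the imaginary axis, and the mode number is rigid up to $O(\log\mu)$ at most virtualities of order $m$. In the diffusive domain we derive the Banks-Casher mode number from either of two hypotheses on the ordinary partition function at complex masses.

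*PACS:* 11.30.Rd, 12.39.Fe, 12.38.Lg

*Keywords:* QCD Dirac operator; Valence quark mass dependence; Vafa-Witten theorem; Finite volume partition function; Spectral rigidity

## 1. Introduction

According to the Banks-Casher relation [1], the Euclidean Dirac operator in a volume $V$ has about $\lambda V\Sigma_0/\pi$ eigenvalues $i\lambda_j$ with $0<\lambda_j<\lambda$ when $\lambda$ is small. Two different condensates are involved in this statement. The sea quark condensate $\Sigma_0$ is a derivative of the partition function. The level density is the discontinuity, at imaginary $m_v$, of the valence condensate

$$
\Sigma(m_v)=\frac1V\Big\langle\sum_j\frac1{m_v+i\lambda_j}\Big\rangle ,\tag{1}
$$

where the average is taken at a fixed sea quark mass $m$. The two condensates coincide at $m_v=m$. This gives only one Lorentzian average of a density which itself depends on $m$. For example, the one-flavor partition function $e^{mV\Sigma_0}$ is reproduced by a Poisson number of exact zero modes, with no other low-lying levels at all.

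Osborn, Toublan and Verbaarschot [2] calculated (1) from partially quenched Chiral Perturbation Theory (pqChPT) [3], in which a ghost quark cancels the valence determinant. They obtained the microscopic spectral density of chiral Random Matrix Theory (chRMT) in the ergodic domain (see also [4]), and the Smilga-Stern slope [5] in the diffusive domain. Lattice determinations of $\Sigma_0$ from the mode number build on this calculation [6]. The conclusions of [2] contain a caveat. The Vafa-Witten argument [7] does not cover imaginary masses, so the symmetry between sea and valence quarks could be broken just where the spectrum is read off.

The Vafa-Witten argument was later extended to the partially quenched theory at real positive masses [8,9]. Under further assumptions this supports pqChPT as the low-energy theory [9]. In the opposite direction, it is known that the Leutwyler-Smilga sum rules do not determine the microscopic spectrum [12]. The formulas that do express spectral correlators by ordinary partition functions involve additional flavors and were derived from chRMT [13]. We are not aware of an answer to the quantitative question raised by the caveat: *how far can the valence condensate differ from the sea condensate, if only the partition function of the $N_f$ physical quarks is known?*

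In the ergodic domain this partition function depends on the variables $z_f=m_fV\Sigma_0$. In the sector of topological charge $\nu\ge0$ it is [10,11]

$$
Z(z_1,\dots,z_{N_f})=\int_{U(N_f)}dU\,{\det}^\nu U\,\exp\sum_f z_f\,{\rm Re}\,U_{ff},\tag{2}
$$

with normalized Haar measure. At vacuum angle $\theta=0$ the integral is over $SU(N_f)$ instead.

A short calculation shows that the symmetry can be broken. For $U\in U(2)$ we have $|U_{11}|=|U_{22}|=t$ with $t^2$ uniformly distributed. The phases of these two entries are independent and uniform, and their product is $\det U$. Therefore

$$
Z(z_1,z_2)=\int_0^1 2t\,dt\;I_\nu(tz_1)\,I_\nu(tz_2).\tag{3}
$$

We may read $I_\nu(tz)$ as the fermion determinant of a configuration whose levels, in units of $1/V\Sigma_0$, are the Bessel zeros $j_{\nu,l}$ divided by $t$. This ensemble satisfies every two-flavor sum rule, massive or massless. Yet for $\nu=0$ and massless sea quarks its valence condensate levels off at $\langle t\rangle\Sigma_0=2\Sigma_0/3$.

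We prove that this is the worst case, and we find the worst case in the chiral limit for every $N_f$ and $\nu$ (Theorems 1 and 2). We then show that the breaking disappears for $mV\Sigma_0\to\infty$, with an explicit error bound (Theorem 3). This gives a Vafa-Witten theorem at nearly imaginary mass. Theorem 4 is a conditional version for the diffusive domain. The mechanism in all these bounds is that two flavors with complex conjugate masses have a positive determinant. It is absent for one flavor.

Several tools come from elsewhere. Section 3 uses the Bessel spaces of de Branges [15] and a version of the determinantal relations of Akemann and Damgaard [13]. That spectra confined to a lattice can share moments of characteristic polynomials with a random matrix ensemble was observed by Tao, and studied further by Rodgers and Vallabhaneni [14]. Their ensembles have the correct level density. The passage from conjugate functions to the discrepancy of zeros in section 5 follows Ganelius [16]. Conditioning on a rare event, as in section 6, is borrowed from Sodin's proof of Offord's estimate [17].

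The paper is arranged as follows. Section 2 defines the ensembles compatible with (2). Section 3 bounds their level density, and section 4 constructs the extremal ones. Complex valence masses and spectral rigidity are the subject of section 5, and the diffusive domain is treated in section 6. Section 7 contains our conclusions. Two determinant calculations are left to the appendices.

## 2. Admissible Spectral Ensembles

In this section we formulate the assumption that the sea quarks are described by (2), and we show that it already implies the existence of a level density.

We consider regularized theories with a positive gauge measure and a finite anti-Hermitian Dirac matrix whose spectrum is symmetric about zero. In the sector of charge $\nu$ the number of zero modes is $\nu$ plus a nonnegative even number. With $u=\lambda V\Sigma_0$, the fermion determinant of one flavor belongs to the class of functions

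$$
D(z)=c\,z^{n_0}e^{\gamma z^2}\prod_j\Big(1+\frac{z^2}{u_j^2}\Big),\qquad c>0,\quad\gamma\ge0,\quad u_j>0,\quad\sum_ju_j^{-2}<\infty .\tag{4}
$$

We allow $\gamma>0$ and infinite products because, by the Laguerre-Pólya theorem [18], this class contains all its nonzero locally uniform limits. The mode number is

$$
N(u)=\tfrac12n_0+\#\{j:u_j\le u\}.
$$

The valence condensate of a configuration, in units of $\Sigma_0$, is $D'(z)/D(z)$ at $z=m_vV\Sigma_0$.

We call a positive measure $Q$ on the class (4) *admissible* if

$$
\int dQ\,\prod_{f=1}^{N_f}D(z_f)=Z(z_1,\dots,z_{N_f})\qquad\text{for all }z_f>0 .\tag{5}
$$

The constant $c$ can be traded against the weight $Q$, so we may assume that $D(1)=1$ and that $Q$ is finite. Since $D$ has nonnegative Taylor coefficients, (5) extends to all complex $z_f$. At sea quark mass $\mu=mV\Sigma_0>0$ the probability measure is

$$
dP_\mu=D(\mu)^{N_f}\,dQ/Z(\mu,\dots,\mu),
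$$

and $\langle\cdots\rangle$ denotes its average.

At fixed $\nu$ we have $Z=\hat Z\prod_fz_f^\nu$, where $\hat Z$ is even in each variable and $\hat Z(0)>0$. Comparing the coefficients of $\prod_fz_f^j$ in (5) shows that $D(z)=z^\nu d(z)$ with $d$ even and entire, almost everywhere. The formula $dP_\mu\propto d(\mu)^{N_f}dQ$ then also defines the chiral limit $P_0$.

**Lemma 1.** *Suppose that the partition functions of a sequence of regularized theories converge, up to normalization, to $Z$ at all positive $z_f$. Then there are an admissible $Q$ and a subsequence along which the law of $D/D(1)$ at each sea quark mass $\mu$ converges to $P_\mu$.*

*Proof.* Work at sea quark mass $1$, with $D(1)=1$. For each $R\ge1$ the average of $D(R)^{N_f}$ is bounded, and $|D(z)|\le D(R)$ for $|z|\le R$. By Montel's theorem the laws are tight. The Cauchy-Schwarz inequality for the Taylor series gives $D(R)^2\le D(1)D(R^2)$, so $D(R)^{N_f}$ is uniformly integrable. Both (5) and the reweighting to other masses therefore pass to the limit. ∎

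**Lemma 2.** *Let $N_f\ge2$ and let $Q$ be admissible, at fixed $\nu$ or at $\theta=0$. Almost every $D$ has an exponential type $\tau\le1$, and*

$$
\lim_{u\to\infty}\frac{\pi N(u)}u=\lim_{x\to\infty}\frac{D'(x)}{D(x)}=\tau ,\tag{6}
$$

$$
\log|D(z)|=\tau\,{\rm Re}\,z+\frac1\pi\int_{-\infty}^\infty\frac{{\rm Re}\,z}{|z-iu|^2}\log|D(iu)|\,du,\qquad{\rm Re}\,z>0 .\tag{7}
$$

*The limits in (6) commute with the average $\langle\cdots\rangle$.*

*Proof.* From (2) we have $\int D(R)^{N_f}dQ\le e^{N_fR}$. Hence $\sum_{R=1}^\infty R^{-2}e^{-N_fR}D(R)^{N_f}$ is finite almost everywhere. This gives $\tau\le1$ and $\gamma=0$. Moreover, for real $u$ and $\mu>0$,

$$
\int dQ\,|D(iu)|^2D(\mu)^{N_f-2}=Z(iu,-iu,\mu,\dots,\mu)\le e^{(N_f-2)\mu}.\tag{8}
$$

Thus $\int\log^+|D(iu)|\,du/(1+u^2)$ is finite almost everywhere, so that $u\mapsto D(iu)$ is in the Cartwright class. Its zeros are real, and its type is $\tau$ in both half-planes. The Cartwright-Levinson theorem [18] states that the zeros of such a function have density $\tau/\pi$ on each half-line, and that it has the absolutely convergent representation (7). The second limit in (6) follows from

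$$
\frac{D'(x)}{D(x)}=\int_0^\infty\frac{4xu}{(x^2+u^2)^2}\,N(u)\,du .
$$

Finally, $xD'(x)/D(x)$ is nondecreasing and is at least $N(x)$. For $x\ge\max(1,\mu)$ it is at most $\log[D(ex)/D(\mu)]$. The $N_f$-th moment of $D(ex)/D(\mu)$ is at most $Ce^{eN_fx}$, which gives uniform integrability after division by $x$. At $\mu=0$ the same argument applies to $d$. ∎

The plateau of the valence condensate is therefore $\langle\tau\rangle\Sigma_0$. In pqChPT and in chRMT it equals $\Sigma_0$ [2]. A value $\langle\tau\rangle<1$ means that the symmetry between sea and valence quarks is broken.

## 3. Bound on the Valence Condensate in the Ergodic Domain

In this section the charge $\nu$ is fixed. We write

$$
N_f=2k+\epsilon,\quad\epsilon\in\{0,1\},\qquad a=2k(N_f-k+\nu),
$$

$$
A(z)=z^{-\nu}I_\nu(z),\qquad B(z)=zA'(z)=z^{1-\nu}I_{\nu+1}(z),
$$

$$
G(\mu)=\mu^a\,\hat Z(\mu,\dots,\mu)/A(\mu)^\epsilon .
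$$

**Theorem 1.** *Let $N_f\ge2$. For every admissible ensemble, every $\mu\ge0$ and $0\le t\le1$,*

$$
P_\mu(\tau\le t)\le\frac{G(t\mu)}{G(\mu)} .\tag{9}
$$

*At $\mu=0$ the right hand side is to be read as $t^a$.*

*Proof.* The idea is that a configuration of type at most $t$ can only account for the part of the partition function that has type at most $t$.

Let $H_t$ be the Hilbert space of even entire functions of exponential type at most $t$ with finite norm

$$
\|f\|^2=\int_0^\infty|f(iu)|^2\,(u^2+\mu^2)^\epsilon\,u^{2\nu+1}du .\tag{10}
$$

For $t<1$ it is a closed subspace of $H_1$. In Appendix A we show that its reproducing kernel $K_t$ satisfies

$$
\det_{1\le i,j\le k}K_t(x_i,y_j)=c\,t^a\,\Delta(x^2)\Delta(y^2)\,\frac{\hat Z(tx,ty,t\mu)}{A(t\mu)^\epsilon}.\tag{11}
$$

Here $\Delta$ is the Vandermonde determinant, $c>0$ does not depend on $t$, and the argument $t\mu$ of $\hat Z$ is present only for $\epsilon=1$. Let ${\cal F}_t$ be the antisymmetric subspace of $H_t^{\otimes k}$. Its reproducing kernel is (11) divided by $k!$.

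Define

$$
\Psi(x)=\Delta(x^2)\prod_{i=1}^kd(x_i),\qquad dQ'=\frac c{k!}\Big(\frac{d(\mu)}{A(\mu)}\Big)^\epsilon dQ .
$$

By (5) and (11), $\int\Psi(x)\Psi(y)\,dQ'$ is the reproducing kernel of ${\cal F}_1$. The map that sends the kernel function at a real point $y$ to $\Psi(y)\in L^2(Q')$ thus extends to an isometry. Its adjoint is a contraction. Explicitly, for $\xi\in L^2(Q')$,

$$
f_\xi(x)=\int\xi\,\Psi(x)\,dQ'\quad\text{lies in }{\cal F}_1,\qquad\|f_\xi\|\le\|\xi\| .\tag{12}
$$

Let $t<s<1$. The events

$$
E_C=\{\tau\le t,\ \ |d(z)|\le Ce^{s|z|}\text{ for all }z\}
$$

increase to $\{\tau\le t\}$ as $C\to\infty$. Choose $\xi=d(\mu)^k1_{E_C}$. As a function of any one variable, $f_\xi$ belongs to $H_1$ and has type at most $s$. It is therefore fixed by the orthogonal projection on $H_s$ in each tensor factor, so that $f_\xi\in{\cal F}_s$. For real $x$ it follows that

$$
f_\xi(x)^2\le\frac1{k!}\det K_s(x_i,x_j)\,\|\xi\|^2 .
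$$

Divide by $\Delta(x^2)^2$ and let all $x_i\to\mu$. On the left, $f_\xi/\Delta$ tends to $\int_{E_C}d(\mu)^{2k}dQ'=\|\xi\|^2$. Hence

$$
\int_{E_C}d(\mu)^{2k}dQ'\le\frac c{k!}\,s^a\,\frac{\hat Z(s\mu,\dots,s\mu)}{A(s\mu)^\epsilon}.
$$

The measure $d(\mu)^{2k}dQ'$ is proportional to $P_\mu$, and its total mass is the right hand side at $s=1$. Letting $C\to\infty$ and then $s\downarrow t$ gives (9). The case $t=1$ is trivial. ∎

Let us consider the two limits of (9). In the chiral limit, integration over $t$ gives

$$
\frac a{a+1}\le\langle\tau\rangle\le1 .\tag{13}
$$

For $\nu=0$ and $N_f=2,3,4,5$ the lower bound is $2/3$, $4/5$, $8/9$, $12/13$. If $\tau$ is the same for almost all configurations, (9) forces $\tau=1$. The symmetry can thus be broken only if the level density fails to self-average.

For large $\mu$, Laplace's method at $U=1$ gives

$$
Z(\mu,\dots,\mu)\sim{\rm const}\;\mu^{-N_f^2/2}e^{N_f\mu}.\tag{14}
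$$

All powers of $\mu$ cancel in $G$, so that $G(\mu)\sim{\rm const}\;e^{2k\mu}$. We obtain

$$
0\le1-\langle\tau\rangle\le\frac1{\mu G(\mu)}\int_0^\mu G(x)\,dx=\frac{1+o(1)}{2k\mu}.\tag{15}
$$

## 4. Extremal Ensembles

In this section we generalize (3) to any number of flavors.

**Theorem 2.** *For every $N_f\ge2$ and $\nu\ge0$ there is an admissible ensemble with $\tau=1$, and an admissible ensemble with*

$$
P_\mu(\tau\le t)=t^a\,\frac{\hat Z(t\mu,\dots,t\mu)}{\hat Z(\mu,\dots,\mu)}\qquad\text{for all }\mu\ge0,\ 0\le t\le1.\tag{16}
$$

*Consequently (9) is attained at all $\mu$ for even $N_f$, and at $\mu=0$ for all $N_f\ge2$. In the chiral limit every value in the interval (13) occurs.*

*Proof.* For $p+q$ variables $z_f$ define

$$
W_{p,q}[A,B]=\frac{\det\big[A,z^2A,\dots,z^{2p-2}A,\;B,z^2B,\dots,z^{2q-2}B\big]}{\Delta(z^2)},
$$

where row $f$ is evaluated at $z_f$. It is known that $Z$ is a constant times $\det[z_f^{\,j}I_{\nu+j}(z_f)]/\Delta(z^2)$, with $j=0,\dots,N_f-1$ [19]. The Bessel recursion reduces the columns triangularly to $z^\nu e_j$, where

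$$
e_{2i}=z^{2i}A,\qquad e_{2i+1}=z^{2i}B .
$$

With $p=N_f-k$ and $q=k$ we therefore have

$$
\hat Z\propto W_{p,q}[A,B].\tag{17}
$$

Let $\vartheta=\sum_fz_f\partial_{z_f}$. The Bessel equation reads $\vartheta B=z^2A-2\nu B$, and $\vartheta A=B$. Thus

$$
\vartheta e_{2i}=2i\,e_{2i}+e_{2i+1},\qquad\vartheta e_{2i+1}=(2i-2\nu)\,e_{2i+1}+e_{2i+2}.
$$

We apply $\vartheta$ to $\det[e_0,\dots,e_{N_f-1}]$ column by column. The diagonal terms multiply it by $p(p-1)+q(q-1)-2\nu q$. Of the other terms only the one from the last column survives. The denominator $\Delta(z^2)$ is homogeneous of degree $(p+q)(p+q-1)$, which exceeds this factor by $2pq+2\nu q=a$. We conclude that

$$
Y\equiv(a+\vartheta)\hat Z\propto
\begin{cases}W_{k+1,k-1}[A,B],&N_f=2k,\\ W_{k,k+1}[A,B],&N_f=2k+1.\end{cases}\tag{18}
$$

In Appendix B we prove that, for positive arguments,

$$
\pm W_{p,q}[A,B]=\sum_Sw_S\prod_fd_S(z_f),\qquad w_S>0,\tag{19}
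$$

with

$$
d_S(z)=\frac{A(z)}{\prod_{v\in S}(z^2+v)},\qquad S\subset\{j_{\nu,l}^2\}_{l\ge1},\quad|S|=q,\qquad\text{if }q\le p,
$$

$$
d_S(z)=\frac{B(z)}{\prod_{v\in S}(z^2+v)},\qquad S\subset\{0\}\cup\{j_{\nu+1,l}^2\}_{l\ge1},\quad|S|=p,\qquad\text{if }p<q.
$$

Each $d_S$ is of the form (4) and has type $1$. Its spectrum is a lattice of Bessel zeros with vacancies at $S$.

Since $\hat Z(0)>0$, equations (17) and (19) exhibit $\hat Z$ as a positive mixture of such products. This is the ensemble with $\tau=1$. It also shows that $\hat Z$ has nonnegative Taylor coefficients, so $Y$ is positive. By (18) and (19), $Y=\sum_Sw'_S\prod_fd_S(z_f)$ with $w'_S>0$. Integrating the definition of $Y$ gives

$$
t^a\hat Z(tz)=\int_0^ts^{a-1}ds\,\sum_Sw'_S\prod_fd_S(sz_f).\tag{20}
$$

At $t=1$ this says that the determinants $D(z)=z^\nu d_S(sz)$, with weights $w'_S\,s^{a-1}ds$, form an admissible ensemble. In this ensemble $\tau=s$, and (20) is (16). Convex combinations of the two ensembles give the rest of the interval (13). ∎

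For $N_f=2$ there are no vacancies and we recover (3). For $N_f=1$ no lower bound exists. The power series of $I_\nu(z)$ is itself an admissible ensemble of monomials, and these have $\tau=0$ at every $\mu$.

A second possibility mentioned in [2] is that sea and valence quarks have different pion decay constants. Here the two-flavor partition function gives no protection. Imaginary chemical potentials $\alpha_1,\alpha_2$ for the two flavors insert a factor $\exp[-\kappa(\alpha_1-\alpha_2)^2|U_{12}|^2]$ in (2), with $\kappa$ proportional to $V$ times the squared decay constant [20]. Since $|U_{12}|^2=1-t^2$, the resulting partition function is reproduced by the determinants

$$
D_\alpha(z)=e^{-2\kappa(1-t^2)(\alpha-\alpha_0)^2}I_\nu(tz)
$$

with weights $\sqrt{4\kappa(1-t^2)/\pi}\;d\alpha_0\;2t\,dt$, $\alpha_0\in\mathbb R$. In this ensemble the microscopic levels do not move with $\alpha$, whatever the value of $\kappa$. Their motion is what is used in [20] to measure the decay constant.

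## 5. Complex Valence Masses and Spectral Rigidity

Theorem 1 concerns virtualities far above the sea quark mass. In this section we control the spectrum on the scale of that mass, configuration by configuration. Let

$$
\delta(u)=\pi N(u)-u,\qquad d\omega(u)=\frac2\pi\,\frac{\mu\,du}{u^2+\mu^2}\quad(u>0).
$$

The probability measure $\omega$ is the harmonic measure of the right half-plane at $z=\mu$, folded onto $u>0$.

**Theorem 3.** *Let $N_f\ge2$ and $\mu>0$, and let $Q$ be admissible, at fixed $\nu$ or at $\theta=0$. There is a random variable $\zeta\ge0$ with*

$$
\langle e^{2\zeta}\rangle\le1+e^{N_f\mu}/Z(\mu,\dots,\mu)\tag{21}
$$

*such that almost surely the following bounds hold:*

$$
\Big|\frac{D'(z)}{D(z)}-1\Big|\le2\zeta\,\frac{|z|^2+\mu^2}{\mu\,({\rm Re}\,z)^2}\qquad\text{for all }{\rm Re}\,z>0,\tag{22}
$$

$$
\omega\{u:|\delta(u)|\ge s\}\le8\zeta/s\qquad\text{for all }s>0,\tag{23}
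$$

$$
\delta(u)^2\le64\pi\zeta\,(u^2+\mu^2)/\mu\qquad\text{for all }u\ge0,\ \text{provided }16\pi\zeta\le\mu .\tag{24}
$$

*Proof.* Put

$$
g(z)=e^{\mu-z}\frac{D(z)}{D(\mu)},\qquad\zeta=\int\log^+|g(iu)|\,d\omega .
$$

Jensen's inequality gives $e^{2\zeta}\le1+\int|g(iu)|^2d\omega$. By (8), $\langle|g(iu)|^2\rangle\le e^{N_f\mu}/Z(\mu,\dots,\mu)$. This proves (21).

By (7) we can write $\log g=\Phi_+-\Phi_-$, with $\Phi_\pm$ holomorphic in the right half-plane and real at $\mu$. The real part of $\Phi_+$ is the Poisson integral of $\log^+|g|$. The real part of $\Phi_-$ is the Poisson integral of $\log^-|g|$ plus $(1-\tau)\,{\rm Re}\,z$. Both are nonnegative. Since $g(\mu)=1$, we have $\Phi_+(\mu)=\Phi_-(\mu)=\zeta$.

For either function, the Schwarz-Pick and Harnack inequalities give

$$
|\Phi'(z)|\le\frac{{\rm Re}\,\Phi(z)}{{\rm Re}\,z},\qquad
{\rm Re}\,\Phi(z)\le\zeta\,\frac{|z+\mu|+|z-\mu|}{|z+\mu|-|z-\mu|}\le\zeta\,\frac{|z|^2+\mu^2}{\mu\,{\rm Re}\,z}.
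$$

Since $D'/D-1=\Phi_+'-\Phi_-'$, this proves (22).

For (23) we use Kolmogorov's weak-type argument. If $b>0$, the harmonic function ${\rm Re}[\Phi/(\Phi+b)]$ takes values in $[0,1]$, and it is at least $1/2$ where $|\Phi|\ge b$. Its value at $\mu$ is at most $\zeta/b$. The boundary values thus satisfy $\omega\{|\Phi|\ge b\}\le2\zeta/b$. Away from the eigenvalues, ${\rm Im}\log g(iu)=\delta(u)$. If $|\delta|\ge s$, one of $|\Phi_\pm|$ is at least $s/2$, and (23) follows.

Finally let $|\delta(u)|=s>0$. Because $N$ is nondecreasing, $|\delta|\ge s/2$ on $[u,u+s/2]$ if $\delta(u)>0$. If $\delta(u)<0$, then $s\le u$ and the same holds on $[u-s/2,u]$. In both cases (23) gives

$$
s^2\mu\le16\pi\zeta\,[(u+s/2)^2+\mu^2]\le32\pi\zeta\,(u^2+\mu^2)+8\pi\zeta s^2 .
$$

For $16\pi\zeta\le\mu$ this implies (24). ∎

By (14) and its analogue for $SU(N_f)$, the right hand side of (21) is $O(\mu^{N_f^2/2})$ for large $\mu$. Hence $\zeta=O(\log\mu)$ with an exponential tail, and the constants depend only on $N_f$ and $\nu$. Averaging (22) shows that, for $|m_v|$ of order $m$ and $\mu\to\infty$,

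$$
\Sigma(m_v)\to\Sigma_0\qquad\text{whenever}\qquad\frac{{\rm Re}\,m_v}m\gg\sqrt{\frac{\log\mu}\mu}.\tag{25}
$$

This is the Vafa-Witten statement at nearly imaginary mass. Here the microscopic limit is taken before $\mu\to\infty$.

Let us compare with pqChPT at $\theta=0$. The zero momentum part of the one-loop result of [2] is, with $x=m_vV\Sigma_0$,

$$
\frac{\Sigma(m_v)}{\Sigma_0}=1-\frac{N_f}{x+\mu}+\frac\mu{2N_fx^2}.
$$

The last term comes from the double pole of the partially quenched propagator. For $x\le\mu$ our bound is $O(\mu\log\mu/x^2)$. Up to the logarithm it has the size of that term, although no ghost quark was introduced.

The bound (23) is a statement of spectral rigidity. The fraction of the interval $[0,\mu]$ on which $|\delta|\ge s$ is at most $8\pi\zeta/s$. At most of these virtualities the mode number is therefore within $O(\log\mu)$ of $u/\pi$. Uncorrelated levels would fluctuate by $\sqrt\mu$, so they are incompatible with the partition function of two or more flavors.

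## 6. Mode Number in the Diffusive Domain

Outside the ergodic domain the partition function is not known exactly, and we can no longer continue it analytically from real masses. In this section we identify the information on complex masses that is needed.

Consider a sequence of regularized theories with $N_f\ge2$ and $\mu=mV\Sigma_0\to\infty$. No relation between the pion mass and the size of the box is required. Define

$$
R(m_1,m_2)=\frac{Z_{\rm QCD}(m_1,m_2,m,\dots,m)}{Z_{\rm QCD}(m,\dots,m)} .
$$

Let ${\cal N}(\lambda)$ be half the number of eigenvalues with $|\lambda_j|\le\lambda$, where $\lambda$ varies along the sequence. We consider two hypotheses.

**(A)** The ratio $\lambda/m>0$ is fixed. For some fixed $r\in(0,1)$, the leading order of ordinary ChPT holds at real masses,

$$
\mu^{-1}\log R(mx_1,mx_2)\to x_1+x_2-2\qquad\text{for real }|x_i-1|\le r,\tag{26}
$$

and $R(mz_1,mz_2)$ has no zeros in the polydisc $|z_i-1|<r$.

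**(B)** We have $m\le\lambda\to0$. For some fixed $C>0$ and $\alpha\in(0,1)$, uniformly for ${\rm Re}\,w>0$ and $|w|\le2\lambda$,

$$
V^{-1}\log R(w,\bar w)\le2\Sigma_0({\rm Re}\,w-m)+C|w|^{1+\alpha}+o(m).\tag{27}
$$

Both refer only to the $N_f$ physical quarks. The error terms in (27) leave room for the usual chiral logarithms. Hypothesis (B) allows $m/\lambda\to0$, which is the standard order of limits in the Banks-Casher relation.

**Theorem 4.** *Under (A) or (B), $\Sigma(\lambda z)\to\Sigma_0$ locally uniformly in ${\rm Re}\,z>0$, and $\pi\langle{\cal N}(\lambda)\rangle/\lambda V\Sigma_0\to1$. For each $\sigma>0$ there is a $c>0$ such that eventually*

$$
{\rm Prob}\Big(\Big|\frac{\pi{\cal N}(\lambda)}{\lambda V\Sigma_0}-1\Big|>\sigma\Big)\le e^{-c\mu}.\tag{28}
$$

*Proof.* Let $E$ be any sequence of events with $\log{\rm Prob}(E)=o(\mu)$. Denote the conditional average by $\langle\cdots\rangle_E$ and the conditional valence condensate by $\Sigma_E$. The function

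$$
\phi(w)=\frac1V\Big\langle\sum_j\log\Big|\frac{w+i\lambda_j}{m+i\lambda_j}\Big|\Big\rangle_E
$$

is harmonic for ${\rm Re}\,w>0$. It satisfies $\phi(m)=0$ and $2\partial_w\phi=\Sigma_E(w)$. Since $R(w,\bar w)$ is the average of the squared modulus of the determinant ratio, Jensen's inequality gives

$$
2V\phi(w)\le\log R(w,\bar w)-\log{\rm Prob}(E).\tag{29}
$$

Assume (A). The functions $\mu^{-1}\log R(mz_1,mz_2)$ are holomorphic in the polydisc and vanish at its center. Because $R$ has nonnegative Taylor coefficients, their real parts are bounded above by their values at $z_i=1+r$. They therefore form a normal family, and (26) extends to complex masses. By (29) there are numbers $\eta\to0$ such that

$$
h(w)=\Sigma_0({\rm Re}\,w-m)+\eta m-\phi(w)\ge0\qquad\text{for }|w-m|<rm/2 .
$$

This harmonic function equals $\eta m$ at the center. By Harnack's inequality $h(mz)/m$ tends to zero locally uniformly, and so does its gradient. Hence $\Sigma_E(mz)\to\Sigma_0$ in a disc.

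Assume (B). We use the harmonic function

$$
M(w)=\frac C{2\sin(\pi\alpha/2)}\Big[\pi(2\lambda)^\alpha\,{\rm Re}\,w-{\rm Re}\,w^{1+\alpha}\Big].
$$

Put $\psi=\pi/2-|\arg w|$. On the half-disc in (B) we have

$$
-{\rm Re}\,w^{1+\alpha}\ge|w|^{1+\alpha}\big[\sin(\pi\alpha/2)-2\psi\big],\qquad\pi(2\lambda)^\alpha\,{\rm Re}\,w\ge2\psi\,|w|^{1+\alpha},
$$

so that $M\ge C|w|^{1+\alpha}/2$. By (27) and (29),

$$
h(w)=\Sigma_0({\rm Re}\,w-m)+M(w)+\eta m-\phi(w)\ge0
$$

there, for suitable $\eta\to0$. Also $h(m)=M(m)+\eta m=o(m)$. Harnack's inequality in the disc $|w-\lambda|<\lambda$ gives

$$
h(\lambda)\le\frac{2\lambda-m}m\,h(m)=o(\lambda).
$$

Thus $h(\lambda z)/\lambda$ tends to zero locally uniformly for $|z-1|<1$. The same holds for $M(\lambda z)/\lambda$. Taking gradients, $\Sigma_E(\lambda z)\to\Sigma_0$ in this disc.

In both cases the functions $\Sigma_E(\lambda z)$ have positive real part in the right half-plane. By Vitali's theorem they converge to $\Sigma_0$ on all of it. The continuity theorem for Stieltjes transforms then gives

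$$
\pi\langle{\cal N}(\lambda)\rangle_E/\lambda V\Sigma_0\to1 .\tag{30}
$$

The first two claims are the case ${\rm Prob}(E)=1$. If (28) failed, then along a subsequence the event of an upward deviation, or that of a downward deviation, would have $\log{\rm Prob}(E)=o(\mu)$. This contradicts (30). ∎

The condition on zeros cannot be dropped from (A). Start from any sequence that satisfies (26), and give probability $1/2$ to a spectrum consisting of $\lfloor\mu\rfloor$ zero modes. Then $R(mx_1,mx_2)$ is replaced by $\frac12[R+(x_1x_2)^{\lfloor\mu\rfloor}]$. Since $\log x\le x-1$, equation (26) still holds, but (28) fails unless $\lambda/m=\pi/2$.

Given (26), a breaking of the symmetry at virtualities of order $m$ therefore has a visible consequence in the ordinary theory. Zeros of its partition function must approach the physical point, at a distance $o(m)$ along a subsequence.

## 7. Conclusions

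We have determined how far the plateau of the valence condensate can fall below the sea condensate when the gauge measure is positive and the sea quarks obey the finite volume partition function. In the chiral limit, with $N_f\ge2$, the smallest possible ratio is $a/(a+1)$, where $a=2\lfloor N_f/2\rfloor(\lceil N_f/2\rceil+\nu)$. For one flavor it is zero. The breaking contemplated in [2] is thus compatible with all sum rules at finite $mV\Sigma_0$.

With two or more flavors it cannot survive the limit $mV\Sigma_0\to\infty$. The same partition function then forces a flat and logarithmically rigid spectrum on the scale of the sea quark mass. In the diffusive domain flatness follows under hypothesis (A) or (B). We have not derived either hypothesis from the gauge theory.

Some questions remain. For odd $N_f$ and $\mu>0$, the bound (9) exceeds the example (16) by the factor $A(\mu)/A(t\mu)$, and we do not know the optimal bound. We have also not found the optimal constants for unequal sea quark masses, or for the two other patterns of chiral symmetry breaking.

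## Appendix A. Reproducing Kernels and the Partition Function

In this appendix we prove (11). We write $K^0_t$ and $K^1_t$ for the kernels with $\epsilon=0$ and $\epsilon=1$.

For $\epsilon=0$ we use the Paley-Wiener theorem for the Hankel transform [15,21]. It states that $H_t$ consists of the functions

$$
f(z)=\int_0^tb(s)A(sz)\,s^{2\nu+1}ds,\qquad\|f\|^2=\int_0^t|b(s)|^2s^{2\nu+1}ds,
$$

with the inversion formula $b(s)=\int_0^\infty f(iu)A(isu)\,u^{2\nu+1}du$. Hence

$$
K^0_t(x,y)=\int_0^tA(sx)A(sy)\,s^{2\nu+1}ds=t^{2\nu}\,\frac{B(tx)A(ty)-A(tx)B(ty)}{x^2-y^2}.\tag{31}
$$

For $\epsilon=1$ the kernel is

$$
K^1_t(x,y)=\frac{K^0_t(x,y)-A(tx)\,K^0_t(\mu,y)/A(t\mu)}{\mu^2-x^2}.\tag{32}
$$

Indeed, as a function of $x$ this is even, entire and of type at most $t$. It is $O(u^{-\nu-5/2})$ at $x=iu$, so it lies in $H_t$. Its scalar product with $f\in H_t$ equals $f(y)$ minus a multiple of the Hankel transform $b(t)$ of $f$. By (10) and the Cauchy-Schwarz inequality, $u^{\nu+1/2}f(iu)$ is integrable. Thus $b$ is continuous for $s>0$. Since it vanishes for $s>t$, we have $b(t)=0$.

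Now set $t=1$ and define the entire function

$$
\tilde B(z)=\frac{B(z)-A(z)B(\mu)/A(\mu)}{z^2-\mu^2}.
$$

Then $K^0_1(\mu,y)=A(\mu)\tilde B(y)$, and (32) becomes

$$
K^1_1(x,y)=-\frac{\tilde B(x)A(y)-A(x)\tilde B(y)}{x^2-y^2}.\tag{33}
$$

The columns of $W_{k+1,k}[A,B]$ can be replaced, by triangular operations, with $A$, $(z^2-\mu^2)z^{2i}A$ and $(z^2-\mu^2)z^{2i}\tilde B$ for $0\le i<k$. Expansion along the row $z=\mu$ gives

$$
W_{k+1,k}[A,B](x,y,\mu)=\pm A(\mu)\,W_{k,k}[A,\tilde B](x,y).\tag{34}
$$

For any two functions $A,B$ we have the classical identity

$$
\det_{1\le i,j\le k}\frac{B(x_i)A(y_j)-A(x_i)B(y_j)}{x_i^2-y_j^2}=\pm\Delta(x^2)\Delta(y^2)\,W_{k,k}[A,B](x,y).\tag{35}
$$

To see this, replace the monomials in both blocks of the numerator of $W_{k,k}$ by $\ell_j(z)=\prod_{l\ne j}(z^2-y_l^2)$. This multiplies the determinant by $\Delta(y^2)^2$. The rows $y_j$ now form two diagonal blocks, so the determinant equals

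$$
\pm\Delta(y^2)^2\det\Big[\ell_j(x_i)\big(B(x_i)A(y_j)-A(x_i)B(y_j)\big)\Big].
$$

Extracting $\prod_{i,l}(x_i^2-y_l^2)$ and dividing by the full Vandermonde determinant gives (35).

Equations (17), (31) and (33)-(35) prove (11) at $t=1$. The constant is independent of $\mu$, and it is positive because a reproducing kernel is positive semidefinite. For general $t$ we use

$$
K^\epsilon_t(x,y;\mu)=t^{2\nu+2+2\epsilon}K^\epsilon_1(tx,ty;t\mu).
$$

Together with the two Vandermonde determinants this produces the power $k(2\nu+2+2\epsilon)+2k(k-1)=a$.

## Appendix B. The Vacancy Expansion

In this appendix we prove (19). Put $w=z^2$ and let

$$
\rho(w)=c_*+\sum_v\frac{c_v}{w+v}
$$

be a finite sum. For $i<q\le p$, the function $w^i\rho(w)$ differs from $\sum_vc_v(-v)^i/(w+v)$ by a polynomial of degree less than $p$. Such polynomials can be removed by column operations. We then apply the Cauchy-Binet formula and the Cauchy-Vandermonde determinant

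$$
\det\Big[1,\dots,w^{p-1},\frac1{w+v_1},\dots,\frac1{w+v_q}\Big]=\pm\frac{\Delta(w)\Delta(v)}{\prod_{f,l}(w_f+v_l)} .
$$

The result is

$$
\frac{\det[1,\dots,w^{p-1},\rho,\dots,w^{q-1}\rho]}{\Delta(w)}=\pm\sum_{|S|=q}\Delta(S)^2\prod_{v\in S}\frac{c_v}{\prod_f(w_f+v)},\tag{36}
$$

with a sign that depends only on $p$ and $q$.

The product formula and the recursion for Bessel functions give

$$
\frac BA=\sum_l\Big(2-\frac{2j_{\nu,l}^2}{w+j_{\nu,l}^2}\Big),\qquad
\frac AB=\frac{2\nu+2}w+\sum_l\frac2{w+j_{\nu+1,l}^2}.
$$

In each series all residues have the same sign.

For $q\le p$ we apply (36) to the partial sums of $B/A$. At distinct positive $w_f$ the left hand side converges, and the right hand side converges monotonically. Multiplying by $\prod_fA(z_f)$ gives (19). For $p<q$ we interchange the two blocks and use $A/B$ in the same way. Since every $d_S$ has nonnegative Taylor coefficients, the sums converge locally uniformly, and (19) extends to coinciding arguments.
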